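# Branching on One Set of Variables in Bilinear Programming: A Nearly Optimal Convergence Rate for the Reformulation-Linearization Technique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali and Alameddine proved that their Reformulation-Linearization Technique (RLT) gives a convergent branch-and-bound algorithm for jointly constrained bilinear programs, even if only the variables $x\in R^n$ are partitioned. Their theorem gives no rate. We show that each of their branching rules can need order $\varepsilon^{-n}$ stages to reach accuracy $\varepsilon$, and that for $n\ge2$ any partition of the $x$-space into rectangles can need order $\varepsilon^{-(n-1)}$. We then give a randomized rule that still partitions only the $x$-space, but by general hyperplanes, and still obtains its bounds from RLT linear programs. If the bilinear term has rank $r$, the expected number of stages is $O(\varepsilon^{-r/2}\log^{r+1}(1/\varepsilon))$. Here $\varepsilon$ is measured relative to the size of the bilinear term, and the constant depends only on $r$. No polyhedral partition of the $x$-space with these bounds has a smaller worst-case exponent. For a fixed problem with finitely many optimal solutions, the expected number of stages is polylogarithmic in $1/\varepsilon$.

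**Key words.** Bilinear programming, global optimization, reduced-space branch-and-bound, reformulation-linearization technique, rate of convergence.

## 1. Introduction

We study the jointly constrained bilinear program

$$\text{BLP:}\qquad \text{Minimize }\ \Phi(z)=c^tx+d^ty+x^tGy\quad\text{subject to }\ z=(x,y)\in P\equiv Z\cap\Omega. \tag{1.1}$$

Here $x\in R^n$, $y\in R^m$, $Z$ is a polyhedron, and $\Omega=\{l\le x\le u,\ L\le y\le U\}$ is a bounded rectangle with nonempty interior. We assume $P\neq\emptyset$ and $G\ne0$, and put

$$r=\operatorname{rank}G,\qquad \Gamma=\sum_{i,j}|g_{ij}|(u_i-l_i)(U_j-L_j).$$

Al-Khayyal and Falk [1] solved such problems by branch-and-bound, using convex envelopes over rectangles. Sherali and Alameddine [16] replaced the envelopes by the tighter RLT bounds. Their main result (Theorem 3 of [16]) is that the lower and upper bounds converge to the optimal value. Their Corollary 3 adds that it suffices to split the intervals of the $x$-variables. This is attractive when $n$ is small and $m$ is large, and it is an early example of what is now called reduced-space branch-and-bound [7]. Finite termination can be obtained under further assumptions [2]. For separably constrained problems, one block of variables can also be partitioned into simplices [14].

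The efficiency of such methods is usually analyzed through the order at which the bounding error vanishes with the diameter of a cell [6, 18]. Kannan and Barton [11] showed that reduced-space schemes can be only of first order, unless the problem has special structure or constraint propagation helps. A first-order bound guarantees accuracy $\varepsilon$ with $O(\varepsilon^{-n})$ cells. We know of no better published guarantee for a general jointly constrained problem when only $x$ is partitioned.

A better exponent is known for a different kind of method. The algorithm of Vavasis [17] (see Del Pia [5] for a recent extension) solves $O(\varepsilon^{-r/2})$ convex quadratic programs for fixed $r$. It partitions the directions of negative curvature, which involve both $x$ and $y$, and so has a second-order bound. We do not improve on that exponent. We show that it can be reached, up to logarithms, with linear programming bounds and without partitioning $y$, although these bounds are only of first order.

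For fixed $n=r$ and bounded $\Gamma$, our worst-case results are as follows. The worst case is taken over all $m$ and $Z$.

| Partition of the $x$-space | Stages needed for accuracy $\varepsilon$ |
|---|---|
| Branching Rules 1–3 of [16] | at least of order $\varepsilon^{-n}$ |
| Any rectangles ($n\ge2$) | at least of order $\varepsilon^{-(n-1)}$ |
| Any polytopes | at least of order $\varepsilon^{-n/2}$ |
| The rule of this paper | $O(\varepsilon^{-n/2}\log^{n+1}(1/\varepsilon))$ in expectation |

Several ingredients come from earlier work. The link between convex functions lying above a scalar product and monotone sets is due to Fitzpatrick [9], and the parametrization in Lemma 2 is that of Minty [13]. Pairing a small region with a large polar region is a device used for polytope approximation by Arya, da Fonseca and Mount [4]. Randomly shifted cuts are familiar from geometric approximation algorithms [3]. Our auxiliary linear programs resemble those used for range reduction [15], and disjunctions on linear combinations of variables have been used for bilinear forms by Fampa and Lee [8]. The branching rule, its analysis and the worst-case examples are the contributions of this paper.

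Section 2 sets up the relaxation. Section 3 gives the algorithm and proves the main theorem. Section 4 proves the lower bounds, and Section 5 lists what remains open.

We write $\nu^*$ for the optimal value of BLP and $\operatorname{exc}(z)=\Phi(z)-\nu^*$ for the excess of $z$. The value of a linear program is $\nu[\cdot]$, taken to be $+\infty$ if it is infeasible. The Euclidean norm is $|\cdot|$ and the unit vectors are $e_i$. In Sections 2 and 3, $C$ denotes a positive constant that depends only on $r$ and may change from line to line. We use the following consequence of Cramer's rule three times.

> **(D)** If a compact set spans an $r$-dimensional space and $p_1,\dots,p_r$ are members of it that maximize $|\det|$, then every member is a linear combination of the $p_i$ with coefficients in $[-1,1]$.

## 2. The Reformulation-Linearization Technique over Polyhedral Cells

RLT is unaffected by translations of the variables and by positive scaling of $\Phi$. In this section and the next, we therefore assume that $\Omega$ is centered at the origin and that $\Gamma=1$.

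Apply (D) to the set $\{G^tx: l\le x\le u\}$, obtaining vectors $G^tx^1,\dots,G^tx^r$. Define linear maps $\xi,\eta$ into $R^r$ by $G^tx=\sum_i\xi_i(z)G^tx^i$ and $\eta_i(z)=(x^i)^tGy$. Then

$$x^tGy=\xi(z)\cdot\eta(z),\qquad |\xi_i(z)|\le1,\quad |\eta_i(z)|\le\tfrac14\qquad(z\in\Omega). \tag{2.1}$$

The map $\xi$ depends only on $x$. For any $z$ and $v$, and for weights $\mu_i\ge0$ summing to one, we have

$$\Phi(z+v)=\Phi(z)+\nabla\Phi(z)\cdot v+\xi(v)\cdot\eta(v), \tag{2.2}$$

$$\Phi\Big(\sum_i\mu_iz_i\Big)=\sum_i\mu_i\Phi(z_i)-\sum_{i<j}\mu_i\mu_j\,\xi(z_i-z_j)\cdot\eta(z_i-z_j). \tag{2.3}$$

### REFORMULATION PHASE

A *cell* is a full-dimensional polytope $Q\subseteq[-1,1]^r$, given by linear inequalities. Put $P_Q=\{z\in P:\xi(z)\in Q\}$. Write each constraint of $P_Q$ as $g(z)\ge0$, counting an equation as two inequalities, and call these affine functions $g$ the *factors*. As in [16], we generate all products of two factors.

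### LINEARIZATION PHASE

Assigning a variable to each monomial of degree at most two amounts to choosing a linear functional $\Lambda$ on the quadratic polynomials in $z$. The bounding problem is

$$\text{LP}(Q):\quad\text{Minimize }\Lambda(\Phi)\quad\text{subject to }\ \Lambda(1)=1,\ \ \Lambda(g)\ge0,\ \ \Lambda(gg')\ge0\ \text{ for all factors }g,g'.$$

For $Q=[-1,1]^r$, this is the program LP($\Omega$) of [16]. Its value is a lower bound for $\Phi$ on $P_Q$, and does not decrease when $Q$ is cut. If $P_Q\neq\emptyset$, we fix an optimal $\Lambda$ and put

$$\bar z=\Lambda(z)\in P_Q,\qquad \gamma(Q)=\Phi(\bar z)-\nu[\text{LP}(Q)]\ge0.$$

We call $\gamma(Q)$ the *gap* of $Q$.

The width of $Q$ in a direction $t\in R^r$ is $w_Q(t)=\max\{f\cdot t:f\in Q-Q\}$. Apply (D) to $Q-Q$, obtaining $f_1,\dots,f_r$, and put $\|t\|_Q=\max_i|f_i\cdot t|$. Then

$$\|t\|_Q\le w_Q(t)\le r\|t\|_Q. \tag{2.4}$$

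The first lemma shows that a gap is always witnessed by a feasible segment along which $\eta$ varies.

**LEMMA 1.** *If $P_Q\ne\emptyset$, there is a vector $v$ such that $\bar z\pm v\in P_Q$ and $\gamma(Q)\le r\|\eta(v)\|_Q$.*

*Proof.* Let $b_1,\dots,b_r$ be the basis dual to $f_1,\dots,f_r$. By (D), $w_Q(b_i)\le1$. Put $\varphi_i(z)=b_i\cdot\xi(z)$ and $v_i=\Lambda(\varphi_iz)-\varphi_i(\bar z)\bar z$.

Let $\alpha$ be the minimum of $b_i\cdot\xi$ over $Q$. By Farkas' lemma, both $\varphi_i-\alpha$ and $\alpha+1-\varphi_i$ are nonnegative combinations of the constant 1 and the factors defining $Q$. Let $g$ be any factor, with linear part $g^0$. Since $g(\bar z)\ge0$ and $\varphi_i(\bar z)-\alpha\le1$,

$$0\le\Lambda\big((\varphi_i-\alpha)g\big)=(\varphi_i(\bar z)-\alpha)g(\bar z)+g^0(v_i)\le g(\bar z+v_i).$$

Using $\alpha+1-\varphi_i$ in the same way gives $g(\bar z-v_i)\ge0$. Hence $\bar z\pm v_i\in P_Q$.

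Finally, $\xi\cdot\eta=\sum_i\varphi_i\,(f_i\cdot\eta)$, so that $\gamma(Q)=-\sum_if_i\cdot\eta(v_i)\le\sum_i\|\eta(v_i)\|_Q$. Take for $v$ the $v_i$ with the largest term. □

The second lemma shows that the nearly optimal solutions occupy little volume in the $2r$-dimensional space of $(\xi,\eta)$. For $A\ge1$ and $\rho>0$, let $W_A(\rho)$ be the set of points of $R^{2r}$ within distance $A\sqrt\rho$ of

$$\{(\xi(z),\eta(z)):z\in P,\ \operatorname{exc}(z)\le A\rho\}. \tag{2.5}$$

**LEMMA 2.** *For $0<\rho\le A$, we have $\operatorname{vol}W_A(\rho)=O(\rho^{r/2})$, with a constant depending only on $r$ and $A$.*

*Proof.* Let $z,z'\in P$ have excess at most $A\rho$, and put $v=z-z'$. Their midpoint is feasible, so (2.3) gives $\xi(v)\cdot\eta(v)\le4A\rho$. Therefore

$$|\xi(v)+\eta(v)|^2\le|\xi(v)-\eta(v)|^2+16A\rho.$$

The values of $\xi-\eta$ lie in $[-2,2]^r$, which is covered by $O(\rho^{-r/2})$ cubes of side $\sqrt\rho$. By the last inequality, the part of (2.5) lying over any one cube has diameter $O(\sqrt\rho)$. So $W_A(\rho)$ is covered by $O(\rho^{-r/2})$ balls, each of volume $O(\rho^r)$. □

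## 3. A Branch-and-Bound Algorithm

### BRANCHING DIRECTION AND PARTITIONING STRATEGY

**Branching Rule.** Let $Q$ be the cell to be split, with relaxation solution $\bar z$.

1. Compute
$$\theta(Q)=\max\big\{\|\eta(z-\bar z)\|_Q:\ z\in P_Q,\ \ \nabla\Phi(\bar z)\cdot(z-\bar z)\le6r^2\|\eta(z-\bar z)\|_Q\big\}, \tag{3.1}$$
and let $z^+$ be a maximizer.
2. Let $h=w_Q(e_p)$ be the largest coordinate width of $Q$. If $\theta(Q)\ge h^2$, put $t=\eta(z^+-\bar z)$ and call the cut *oblique*. Otherwise, put $t=e_p$.
3. Put $a=t/w_Q(t)$, so that $a\cdot\xi$ ranges over an interval $[\alpha,\alpha+1]$ on $Q$. Draw $\beta$ uniformly from $[\alpha+\frac13,\alpha+\frac23]$, independently of the past. Split $Q$ by the *branching inequalities* $a\cdot\xi\le\beta$ and $a\cdot\xi\ge\beta$.

Problem (3.1) is solved by $2r$ linear programs in the original variables. Replace both occurrences of the norm by $\pm f_i\cdot\eta(z-\bar z)$, for each $i$ and each sign, and keep the best result. In terms of $x$, an oblique cut has normal $G(y^+-\bar y)$. The rule never splits or tightens the bounds on $y$.

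### OUTLINE OF THE ALGORITHM

*Initialization Step.* Start with the single cell $[-1,1]^r$, solve its bounding problem, and put $k=0$.

*Main Step (Stage $k$).* Let $\mathrm{LB}_k$ be the least value of $\nu[\text{LP}(Q)]$ over the leaves of the tree. Let $\mathrm{UB}_k$ be the least value of $\Phi(\bar z)$ found so far. If $\mathrm{LB}_k=\mathrm{UB}_k$, stop. Otherwise, split a leaf attaining $\mathrm{LB}_k$ by the Branching Rule, solve the two new bounding problems, and increase $k$ by one.

Apart from the rule, this is the algorithm of [16]. Leaves whose bound is at least $\mathrm{UB}_k$ are never selected and may be fathomed. Ties may be broken in any measurable way. The sequence $\mathrm{LB}_k$ is nondecreasing, $\mathrm{UB}_k$ is nonincreasing, and $\mathrm{LB}_k\le\nu^*\le\mathrm{UB}_k$. Define

$$N(\varepsilon)=\min\{k:\mathrm{UB}_k-\mathrm{LB}_k\le\varepsilon\}.$$

### CONVERGENCE ANALYSIS

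If $Q$ is selected at stage $k$, then

$$\operatorname{exc}(\bar z)\le\gamma(Q)\qquad\text{and}\qquad\gamma(Q)\ge\mathrm{UB}_k-\mathrm{LB}_k>0. \tag{3.2}$$

Call a selected cell *$\varepsilon$-critical* if $\gamma(Q)>\varepsilon$. By (3.2), $N(\varepsilon)$ is at most the number of $\varepsilon$-critical cells.

We shall assign to each critical cell a subset of $W_A(\gamma)$ of volume about $\gamma^r$, and show that these subsets overlap little on average. Lemma 2 then limits their number.

**LEMMA 3.** *Let $Q$ be a selected cell, and put $\theta=\theta(Q)$.*

*(a) Every $z\in P_Q$ satisfies $\|\eta(z-\bar z)\|_Q\le\max\{\theta,\ \operatorname{exc}(z)/(5r^2)\}$.*

*(b) If $Q'$ is $Q$ or a selected descendant of $Q$, then $\gamma(Q')\le2r^2\theta$.*

*(c) Every $z$ on the segment $[\bar z,z^+]$ satisfies $\operatorname{exc}(z)\le9r^2\theta$.*

*Proof.* (a) Suppose that $\kappa=\|\eta(z-\bar z)\|_Q>\theta$. Then $z$ violates the last constraint in (3.1). By (2.2) and (2.4),

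$$\operatorname{exc}(z)\ge\Phi(z)-\Phi(\bar z)\ge(6r^2-r)\kappa\ge5r^2\kappa.$$

(b) Let $\bar z'$ be the relaxation solution for $Q'$, and take $v$ from Lemma 1 applied to $Q'$. Choose its sign so that $\nabla\Phi(\bar z')\cdot v\le0$, and put $\kappa=\|\eta(v)\|_{Q'}$. By (3.2), $\operatorname{exc}(\bar z')\le\gamma(Q')\le r\kappa$ and $\kappa>0$. By (2.2) and (2.4), $\operatorname{exc}(\bar z'+v)\le2r\kappa$.

Both $\bar z'$ and $\bar z'+v$ lie in $P_Q$. Applying (a) to each of them gives

$$\kappa\le w_{Q'}(\eta(v))\le w_Q(\eta(v))\le r\|\eta(v)\|_Q\le\max\{2r\theta,\tfrac45\kappa\}.$$

Hence $\kappa\le2r\theta$, and $\gamma(Q')\le2r^2\theta$.

(c) By (2.2), (2.4) and (3.1), $\operatorname{exc}(z)\le\operatorname{exc}(\bar z)+6r^2\theta+r\theta$. Now use (3.2) and (b). □

Part (b) shows that $\theta(Q)>0$, so the rule is well defined. By (2.1), $\theta(Q)\le r$, and so every selected cell has gap at most $2r^3$.

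**LEMMA 4.** *For $0<\varepsilon\le1$, every $\varepsilon$-critical cell has depth at most $D=\lceil C\log(2/\varepsilon)\rceil$, whatever the random choices.*

*Proof.* Let $Q$ be an ancestor of an $\varepsilon$-critical cell. Lemma 3(b) gives $\theta(Q)\ge\varepsilon/(2r^2)$. If the cut at $Q$ is oblique, then $w_Q(t)\ge\theta(Q)$ and $|t|\le\sqrt r/2$. Otherwise, $|a|=1/h<\theta(Q)^{-1/2}$. In both cases $|a|\le C/\varepsilon$. So there is a ball $B$ centered at the origin, with radius $\varepsilon/C$, on which $|a\cdot\xi|\le\frac1{12}$ for all these cuts.

Let $Q'$ be the child on the side $a\cdot\xi\le\beta$; the other side is symmetric. The body $Q+B$ has width at most $\frac76$ in direction $a$. The maximum of $a\cdot\xi$ over it exceeds the maximum over $Q'+B$ by at least $\frac13$. Shrink $Q+B$ by the factor $\frac14$ about a point where this maximum is attained. Since $\frac7{24}<\frac13$, the resulting subset of $Q+B$ misses $Q'+B$. Therefore

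$$\operatorname{vol}(Q'+B)\le(1-4^{-r})\operatorname{vol}(Q+B).$$

These volumes start below $C$ and never fall below $\operatorname{vol}B$, which proves the bound. □

Fix $\varepsilon$ and the corresponding integer $D\ge1$. Say that a cell is *near* a point $\xi\in R^r$ if none of the branching inequalities on its path from the root is violated at $\xi$ by more than $1/D$.

**LEMMA 5.** *For each fixed $\xi$, the expected number of cells of depth at most $D$ that are near $\xi$ is at most $e^6(D+1)$.*

*Proof.* A cell can be near $\xi$ only if its parent is. When such a parent is split, both children are near $\xi$ only if $|a\cdot\xi-\beta|\le1/D$. Given everything that precedes the choice of $\beta$, this has probability at most $6/D$.

Sum over the stages at which a near cell of depth $j$ is split. It follows that the expected number of near cells of depth $j+1$ is at most $1+6/D$ times that of depth $j$. Finally, $(1+6/D)^j\le e^6$ for $j\le D$. □

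The next lemma is the key step. Each cut that makes a cell thin in the $\xi$-space is compensated by a direction in which nearly optimal solutions spread out in the $\eta$-space.

**LEMMA 6.** *There is a constant $A\ge4r^3$, depending only on $r$, with the following property. For every selected cell $Q$, with gap $\gamma$, there are parallelotopes $X,Y\subset R^r$ such that $Q$ is near every point of $X$ and*

$$X\times Y\subseteq W_A(\gamma),\qquad\operatorname{vol}(X\times Y)=\Big(\frac{\gamma}{r^4D}\Big)^r.$$

*Proof.* Consider the normals $a$ used at the proper ancestors of $Q$, together with the vectors $e_1/\sqrt\gamma,\dots,e_r/\sqrt\gamma$. Apply (D) to this finite set, obtaining $p_1,\dots,p_r$. Put $\bar\xi=\xi(\bar z)\in Q$ and

$$X=\{\xi:\ |p_i\cdot(\xi-\bar\xi)|\le1/(rD)\ \text{ for all }i\}.$$

By (D), every $\xi\in X$ satisfies $|a\cdot(\xi-\bar\xi)|\le1/D$ for each ancestral normal $a$. So $Q$ is near $\xi$. Also by (D),

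$$|\xi-\bar\xi|\le\sqrt{r\gamma}\qquad(\xi\in X). \tag{3.3}$$

Let $I$ be the set of indices $i$ for which $p_i$ is the normal of an oblique cut. If $p_i$ comes from a coordinate cut at an ancestor $Q'$, then $|p_i|<\theta(Q')^{-1/2}$. Thus Lemma 3(b) gives

$$|p_i|\le C/\sqrt\gamma\qquad(i\notin I). \tag{3.4}$$

For $i\in I$, let $Q_i$ be the ancestor at which $p_i$ was used, and let $\bar z_i,z_i^+,h_i$ and $\theta_i$ be its data. Then

$$p_i=\eta(z_i^+-\bar z_i)/w_i,\qquad w_i\equiv w_{Q_i}\big(\eta(z_i^+-\bar z_i)\big)\ge\theta_i\ge\max\{h_i^2,\ \gamma/(2r^2)\}. \tag{3.5}$$

Put $\mu_i=\gamma/(2r^3w_i)\le1/r$ for $i\in I$, and $\mu_0=1-\sum_{i\in I}\mu_i\ge0$. For $s\in[0,1]^r$, define

$$z_0=\bar z,\qquad z_i=(1-s_i)\bar z_i+s_iz_i^+\quad(i\in I),\qquad z(s)=\mu_0z_0+\sum_{i\in I}\mu_iz_i\in P.$$

We need three facts about $z(s)$.

First, by (3.5),

$$\eta(z(s))=\eta(z(0))+\frac{\gamma}{2r^3}\sum_{i\in I}s_ip_i. \tag{3.6}$$

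Second, $\xi(z_i)$ and $\bar\xi$ both lie in $Q_i$, which has diameter at most $\sqrt r\,h_i$. Hence (3.5) gives

$$|\xi(z(s))-\bar\xi|\le\sum_{i\in I}\mu_i\sqrt r\,h_i\le C\sum_{i\in I}\gamma/\sqrt{\theta_i}\le C\sqrt\gamma. \tag{3.7}$$

Third, we bound the excess. Put $\theta_0=\gamma$. By (3.2), Lemma 3(c) and (3.5),

$$\operatorname{exc}(z_i)\le9r^2\theta_i\qquad\text{and}\qquad\mu_i\theta_i\le\gamma\qquad(i\in I\cup\{0\}).$$

Take distinct $i,j\in I\cup\{0\}$. The ancestors of $Q$ are nested and contain $Q$. So the indices can be named in such a way that $i\in I$ and $z_i,z_j\in P_{Q_i}$. By (2.4) and Lemma 3(a) for $Q_i$,

$$|\xi(z_i-z_j)\cdot\eta(z_i-z_j)|\le r\|\eta(z_i-z_j)\|_{Q_i}\le C(\theta_i+\theta_j).$$

Substituting into (2.3), we obtain

$$\operatorname{exc}(z(s))\le C\sum_i\mu_i\theta_i+C\sum_{i<j}\mu_i\mu_j(\theta_i+\theta_j)\le C\gamma. \tag{3.8}$$

Now let

$$Y=\Big\{\eta(z(0))+\frac{\gamma}{2r^3}\sum_{i=1}^rs_ip_i:\ s\in[0,1]^r\Big\}.$$

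By (3.3), (3.4), (3.6) and (3.7), each point of $X\times Y$ is within distance $C\sqrt\gamma$ of $(\xi(z(s)),\eta(z(s)))$ for the corresponding $s$. With (3.8), this gives the inclusion for a sufficiently large $A$.

Finally, with $\Delta=|\det(p_1,\dots,p_r)|$, we have $\operatorname{vol}X=(2/(rD))^r/\Delta$ and $\operatorname{vol}Y=(\gamma/(2r^3))^r\Delta$. □

We state the main theorem without the normalization $\Gamma=1$.

**THEOREM 1** (*Main Result*). *Apply the algorithm to any problem (1.1), where $r=\operatorname{rank}G\ge1$.*

*(i) For every outcome of the random choices, either the algorithm stops with an optimal solution, or both $\mathrm{LB}_k$ and $\mathrm{UB}_k$ converge to $\nu^*$.*

*(ii) There is a constant $C_r$, depending only on $r$, such that for $0<\varepsilon\le\Gamma$,*

$$\mathbb E\,N(\varepsilon)\le C_r\,(\Gamma/\varepsilon)^{r/2}\,\log^{r+1}(2\Gamma/\varepsilon).$$

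*(iii) Let $d_*$ be the dimension of the set $\{(G^tx,Gy):(x,y)\text{ is optimal}\}$. As $\varepsilon\to0$, with constants that depend on the problem,*

$$\mathbb E\,N(\varepsilon)=\begin{cases}O\big(\varepsilon^{-d_*/2}\log^{r+1}(1/\varepsilon)\big)&\text{if }d_*\ge1,\\ O\big(\log^{r+2}(1/\varepsilon)\big)&\text{if }d_*=0.\end{cases}$$

*Proof.* Normalize so that $\Gamma=1$. By Lemma 4, $N(\varepsilon)\le2^{D+1}$ for every outcome. This proves (i).

For $\rho=2\varepsilon,4\varepsilon,\dots$, let $N_\rho$ be the number of selected cells with gap in $(\rho/2,\rho]$. Only values $\rho\le4r^3$ can occur. Each of these cells has depth at most $D$. By Lemma 6, it comes with a set $X\times Y\subseteq W_A(\rho)$ of volume at least $(\rho/(2r^4D))^r$. A point $(\xi,\eta)$ lies in this set only if the cell is near $\xi$. Hence

$$N_\rho\Big(\frac{\rho}{2r^4D}\Big)^r\le\int_{W_A(\rho)}\#\{\text{cells of depth}\le D\text{ near }\xi\}\,d\xi\,d\eta.$$

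The set $W_A(\rho)$ is not random. Taking expectations, using Lemma 5, and summing over $\rho$ gives

$$\mathbb E\,N(\varepsilon)\le CD^{r+1}\sum_\rho\rho^{-r}\operatorname{vol}W_A(\rho). \tag{3.9}$$

By Lemma 2, the sum is at most $C\sum_\rho\rho^{-r/2}\le C\varepsilon^{-r/2}$. This proves (ii).

For (iii), note first that the optimal set $S$ is a finite union of polytopes. Indeed, an optimal point in the relative interior of a face of $P$ is stationary for $\Phi$ on the affine hull of that face. These stationary points form an affine set on which $\Phi$ is constant.

We use the error bound of Luo and Sturm [12]: if a quadratic function $q$ has a zero in a polytope $P$, then the distance from $z\in P$ to the zeros of $q$ in $P$ is at most a constant times $|q(z)|^{1/2}$. Taking $q=\operatorname{exc}$ shows that $W_A(\rho)$ lies within distance $O(\sqrt\rho)$ of the image of $S$ under $(\xi,\eta)$.

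The pairs $(\xi,\eta)$ and $(G^tx,Gy)$ determine each other linearly, so this image has dimension $d_*$. Therefore $\operatorname{vol}W_A(\rho)=O(\rho^{r-d_*/2})$, and (3.9) gives (iii). □

**COROLLARY 1.** *With probability one, either the algorithm stops or*

$$\mathrm{UB}_k-\mathrm{LB}_k=O\big((k^{-1}\log^{r+3}k)^{2/r}\big).$$

*Proof.* By Theorem 1(ii), Markov's inequality and the Borel–Cantelli lemma, almost surely $N(2^{-j}\Gamma)\le C2^{jr/2}j^{r+3}$ for all large $j$. Since $\mathrm{UB}_k-\mathrm{LB}_k$ is nonincreasing, the claim follows by inverting this bound. □

**REMARK 1.** Each stage solves two RLT programs and $2r$ linear programs in $z$. Until accuracy $\varepsilon$ is reached, a cell has at most $2r+D+1$ defining inequalities. The vectors $f_i$ can be chosen among differences of its vertices, by a calculation in $R^r$ that does not involve $Z$.

**REMARK 2.** Lemma 1 uses only those products in which at least one factor comes from $Q$. Theorem 1 therefore remains true if all other products are omitted. The resulting program needs only the $r(n+m)$ additional variables $\Lambda(\xi_iz_j)$.

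## 4. Worst-Case Examples

In this section, cells are polytopes $Q$ in the $x$-rectangle, and LP($Q$) contains all pairwise products of factors. A finite family of cells is an *$\varepsilon$-certificate* if it covers the $x$-rectangle and each member satisfies $\nu[\text{LP}(Q)]\ge\nu^*-\varepsilon$. If an algorithm that splits only the $x$-space reaches accuracy $\varepsilon$ after $k$ stages, its $k+1$ leaves form such a certificate. This is so however good its incumbent is.

Two of the examples use a penalty variable that makes selected products ineffective. Let $H$ be a polytope whose description includes bounds on all variables. Let $g_1,\dots,g_J$ be affine functions such that $P_0=\{z\in H:g_i(z)\ge0\text{ for all }i\}$ is nonempty, and let $\Phi_0$ be a bilinear objective. With an extra $y$-variable $\sigma$, consider

$$\text{Minimize }\ \Phi_0(z)+R\sigma\quad\text{subject to }\ z\in H,\ \ 0\le\sigma\le M,\ \ g_i(z)+\sigma\ge0\ \text{ for all }i. \tag{4.1}$$

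Write $H_Q=\{z\in H:x\in Q\}$. Call a finitely supported random point $z\in H_Q$ *admissible* if $\mathbb E[a(z)g_i(z)]\ge0$ for every $i$ and every affine function $a$ that is nonnegative on $H_Q$.

**LEMMA 7.** *For all sufficiently large $R$, whatever $M>0$ is, (4.1) has optimal value $\min_{P_0}\Phi_0$. Given such an $R$ and $\tau\in(0,1]$, one can choose $M$ so that*

$$\nu[\mathrm{LP}(Q)]\le\mathbb E\,\Phi_0(z)+R\tau$$

*for every cell $Q$ and every admissible $z$.*

*Proof.* By Hoffman's error bound for linear inequalities [10], the $z$-part of a feasible point of (4.1) is within a constant times $\sigma$ of $P_0$. Since $\Phi_0$ is Lipschitz on $H$, the first claim follows.

Take $M\ge1$ with $\tau M\ge\max_i\max_Hg_i^2$. Let $\Lambda$ be the expectation on polynomials in $z$. Put $\Lambda(\sigma a)=\tau\,\mathbb Ea$ for affine functions $a(z)$, and $\Lambda(\sigma^2)=\tau M$. Admissibility gives $\mathbb Eg_i\ge0$.

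The product of a factor of $H_Q$ with any factor has nonnegative value, by admissibility and because $\tau\le M$. So do $\sigma^2$ and $\sigma(g_i+\sigma)$. The remaining products are

$$\Lambda(\sigma(M-\sigma))=0,\qquad\Lambda((M-\sigma)^2)=M(M-\tau),\qquad\Lambda((g_i+\sigma)(M-\sigma))=(M-\tau)\mathbb Eg_i,$$

$$\Lambda((g_i+\sigma)(g_j+\sigma))\ge\mathbb E[g_ig_j]+\tau M\ge0.$$

Thus $\Lambda$ is feasible, and it has the stated objective value. □

### ARBITRARY POLYHEDRAL CELLS

**THEOREM 2.** *For every $n\ge1$ and $\varepsilon>0$, there is a problem with $r=\Gamma=n$ for which every $\varepsilon$-certificate has at least $(8\sqrt\varepsilon)^{-n}$ cells.*

*Proof.* Let $H$ be given by $x,y\in[0,1]^n$, $y=x$ and $-n\le s\le2n$, where $s$ is a further $y$-variable. Let $\Phi_0=s-x\cdot y$. The functions $g_i$ are $s-2p\cdot x+|p|^2$, where $p$ runs through a finite set that comes within $\sqrt\varepsilon$ of every point of $[0,1]^n$. Then $\Phi_0\ge-\varepsilon$ on $P_0$. Form (4.1) as in Lemma 7, with $R\tau\le\varepsilon$.

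Suppose that a cell $Q$ contains $x^0\pm f$. For $|t|\le1$, define $z(t)\in H_Q$ by

$$x=y=x^0+tf,\qquad s=|x^0|^2+2t\,x^0\cdot f+|f|^2/16.$$

For $|t|\le\frac14$ we have $s\ge|x|^2$, so every $g_i$ is nonnegative there.

Let $t=\pm\frac12$ with equal probabilities. An affine function $a\ge0$ on $H_Q$ has the form $a_0+a_1t$ along the segment, with $|a_1|\le a_0$. Each $g_i$ has the form $b_0+b_1t$, with $|b_1|\le4b_0$. So $\mathbb E[ag_i]=a_0b_0+a_1b_1/4\ge0$, and the random point is admissible. Lemma 7 gives

$$\nu[\text{LP}(Q)]\le-\tfrac3{16}|f|^2+\varepsilon.$$

In a certificate, the left side is at least $-2\varepsilon$, so $|f|\le4\sqrt\varepsilon$. Every cell therefore has diameter at most $8\sqrt\varepsilon$, and volume at most $(8\sqrt\varepsilon)^n$. □

Thus the exponent in Theorem 1(ii) cannot be reduced.

### RECTANGULAR CELLS

**THEOREM 3.** *For every $n\ge2$, there are a single problem with $r=n$ and a constant $c_n>0$ such that, for all $\varepsilon>0$, every $\varepsilon$-certificate consisting of rectangles has at least $c_n\varepsilon^{-(n-1)}$ cells.*

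*Proof.* Put $\ell(x)=\frac2n\sum_ix_i-1$. Minimize $\Phi=s+\ell(x)y$ subject to $x\in[0,1]^n$, $-2\le y\le2$, $0\le s\le5$, and

$$s\pm\ell(x)\ge0,\qquad1+s\pm y\pm\ell(x)\ge0,$$

for all choices of signs. On the feasible set, $\Phi\ge(s-|\ell|)(1-|\ell|)\ge0$, and so $\nu^*=0$. To obtain rank $n$, introduce $n$ copies of $y$, constrained to be equal, and multiply $x_i$ by the $i$th copy. This does not change the bounds.

Let $Q$ be a rectangle containing a point $x^0$ with $\ell(x^0)=0$. Let $m_i$ be the distance from $x_i^0$ to the nearer end of the $i$th interval, and put $\mu=\frac1n\sum_im_i\le\frac12$. Write $\operatorname{cov}(g,g')=\Lambda(gg')-\Lambda(g)\Lambda(g')$. Define $\Lambda$ by the means $(x,y,s)=(x^0,0,\mu)$ and by

$$\operatorname{cov}(x_i,y)=-m_i,\qquad\operatorname{cov}(s,s)=\mu(5-\mu),$$

all other covariances of the variables being zero. Then $\operatorname{cov}(\ell,y)=-2\mu$ and $\Lambda(\Phi)=-\mu$. All factors have nonnegative means. We check the products in four successive cases.

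1. One factor is a bound on $x_i$, so its mean is at least $m_i$. The covariance vanishes unless the other factor involves $y$. In that case it is $\pm m_i$, and the other mean is at least 1.
2. One factor is $2\pm y$. The covariance vanishes unless the other factor involves $\ell$. In that case it is $\pm2\mu$, and the other mean is at least $\mu$.
3. One factor is $5-s$. Its square has nonnegative value. With any other remaining factor, the covariance is $-\mu(5-\mu)$, and the other mean is at least $\mu$.
4. Both factors contain $+s$. The covariance is at least $\mu(5-\mu)-4\mu\ge0$.

Hence $\nu[\text{LP}(Q)]\le-\mu$. In a certificate, this forces $\sum_im_i\le n\varepsilon$. Every point of the section $\{x\in[0,1]^n:\ell(x)=0\}$ is therefore within distance $n\varepsilon$ of a vertex of some cell. The section has dimension $n-1$ and each cell has $2^n$ vertices, which gives the bound. □

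For $n\ge3$, the exponent of Theorem 1 is thus out of reach of rectangular partitions of the $x$-space.

### THE RULES OF SHERALI AND ALAMEDDINE

Rule 3 of [16] selects a variable $x_p$ and splits its interval at the relaxation value $\bar x_p$. Rules 1 and 2 choose between $x_p$ and a variable $y_q$ by comparing two sums of violations, with ties going to $x_p$. When $G=[-I\ \ 0]$, the two sums are equal, so all three rules split $x_p$ at $\bar x_p$.

**THEOREM 4.** *For every $n\ge1$ and all sufficiently small $\varepsilon>0$, there is a problem with $G=[-I_n\ \ 0]$ and $\Gamma=4n$ that has the following property. Any rule that always splits some $x_p$ at its value in an optimal solution of the bounding problem needs at least $(224\varepsilon)^{-n}-1$ stages to reach accuracy $\varepsilon$.*

*Proof.* Choose an integer $J$ so that $\delta=1/(2J)$ lies in $(8\varepsilon,16\varepsilon]$. For small $\varepsilon$, this is possible with $\delta\le\min\{1/24,1/(2n)\}$. Put $a_k=k\delta$ for $0\le k\le J$. We first construct a problem with a single $x$-variable.

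*Construction.* The variables are $x,y\in[0,2]$, and $p_k\in[-1,1]$, $q_k\in[0,2]$ for $0\le k\le J$. Write $q=\sum_kq_k$. The polytope $H$ is defined by these bounds and by

$$y=x=\sum_ka_kp_k+q,\qquad\sum_kp_k+q=1,\qquad p_k+q_k\ge0\ \text{ for all }k.$$

The inequalities $g_i\ge0$ are $p_k\ge0$ for all $k$, and $q\ge\sum_k\delta p_k/(1-a_k-\delta)$. The objective is

$$\Phi_0=V-\delta(1-x),\qquad V=\sum_ka_k^2p_k+q-xy.$$

In the coordinates $(p,q)$, the set $P_0$ is a simplex on which $\Phi_0$ is concave. One vertex has $p=0$. For each $k$ there is another, with $q=\delta/(1-a_k)$, $p_k=1-q$ and $x=a_k+\delta$. At every vertex $\Phi_0=0$, so $\min_{P_0}\Phi_0=0$. On the edge joining vertices $k$ and $k+1$, we have $\Phi_0\le\delta^2/4$. Thus every $x\in[\delta,\frac12]$ extends to a point of $P_0$ with $\Phi_0\le\delta^2/4$.

*A lower estimate.* The function $V$ is the variance of the signed distribution with masses $p_k$ at $a_k$ and $q$ at 1. Modulo the equations of $H$, it therefore equals $\sum_kp_kF_k$, where

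$$F_k=\sum_j\Big[\tfrac12(a_k-a_j)^2(p_j+q_j)+\big((1-a_k)^2-\tfrac12(a_k-a_j)^2\big)q_j\Big].$$

Since $0\le a_k\le\frac12$, each $F_k$ is a nonnegative combination of factors of $H$.

Form (4.1) as in Lemma 7, with $R\ge\max_H\sum_kF_k$ and $R\tau\le\delta^2$. Modulo the equations,

$$V+R\sigma=\sum_k(p_k+\sigma)F_k+\sigma\Big(R-\sum_kF_k\Big).$$

By Farkas' lemma, the right side has nonnegative value under every feasible $\Lambda$. So in every cell,

$$\Lambda(\Phi_0+R\sigma)\ge-\delta(1-\Lambda(x)). \tag{4.2}$$

*An upper estimate.* Call an interval $Q=[b,2]$ *long* if $0\le b\le\frac12$. For such a $Q$, choose $k$ with $b\le a_k\le b+\delta$. Let $z(t)$ have $p_k=1-t$, $q_k=t$, and all other $p_j,q_j$ equal to zero. Then $z(t)\in H_Q$ for $0\le t\le2$, and $z(t)\in P_0$ for $2\delta\le t\le1$.

Let $t=1$ with probability $4\delta$, and $t=0$ otherwise. An affine function that is nonnegative on $[0,2]$ is a nonnegative combination of $t$ and $2-t$. Reweighting the distribution by these two functions gives the means $1$ and $4\delta/(2-4\delta)$, both of which lie in $[2\delta,1]$. The random point is therefore admissible.

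At both support points $V=0$, and $\mathbb Ex\le b+5\delta$. Lemma 7 and (4.2) now show that, for a long interval and every optimal solution,

$$\nu[\text{LP}(Q)]\le-\delta(1-b-6\delta)\le-\delta/4,\qquad\bar x\le b+6\delta. \tag{4.3}$$

*The product.* Take $n$ independent copies of this problem and add their objectives. A feasible functional restricts to a feasible functional on each copy. Conversely, feasible functionals on the copies combine, with zero covariance between copies, to a feasible functional. Hence the bound for a rectangle is the sum of the bounds for its intervals, and optimal solutions restrict to optimal solutions.

Consider a leaf that meets $[\delta,\frac12]^n$. Each of its intervals is either long or is contained in the left part of a long interval that was split. In the second case it has length at most $6\delta$, by (4.3). If any of its intervals is long, the bound of the leaf is at most

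$$-\delta/4+n\delta^2/4\le-\delta/8<-\varepsilon.$$

Once accuracy $\varepsilon$ is reached, every such leaf therefore has volume at most $(6\delta)^n$. The number of leaves is then at least $((\frac12-\delta)/(6\delta))^n\ge(14\delta)^{-n}\ge(224\varepsilon)^{-n}$. □

## 5. Summary and Extensions

The convergence theorem of [16] shows that it is enough to partition one set of variables. Theorem 1 shows that, with suitable cutting directions and randomized offsets, this can be done at the rate associated with second-order bounds, up to logarithmic factors. The guarantee is independent of $m$ and of the constraints, and it improves when the optimal set has low dimension. Theorem 2 shows that the exponent is optimal for RLT bounds on polyhedral cells in the $x$-space. By Theorem 4, it is at most half of the worst-case exponent of the original rules.

We do not know whether the logarithmic factor can be removed, or whether a simple deterministic choice of offsets gives the same rate. The constants grow rapidly with $r$, and the examples of Theorems 2 and 4 grow in size as $\varepsilon$ decreases. We report no computational experiments, so the practical value of the rule remains to be tested.
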